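# Physics-Informed Neural Networks for the Incompressible Navier-Stokes Equations: Convergence Beyond Blow-Up and Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalization bound for a Physics-Informed Neural Network (PINN) controls its risk, but not its distance to the flow. Existing bounds on that distance presuppose a regular solution and have rates that deteriorate with the dimension $d$. We address both restrictions for depth-2 networks and the periodic Navier-Stokes equations, by testing the residual against single neurons and against the network itself. For Barron data and forces of any size, the empirical minimizer on $n$ collocation points has population risk $O((\log d/n)^{1/90})$, uniformly in the viscosity and the width. A network with the same guarantee can be computed in polynomial time. The minimizers satisfy an oracle inequality and converge to the set of Leray-Hopf solutions, whether or not the flow blows up. For unforced flows of bounded speed, the squared $L^2$ error is $O((\log d/n)^\alpha)$ with constants independent of $d$, and this also holds for the usual least-squares loss. Explicit flows show that no universal $\alpha$ exists.

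## 1 Introduction

A numerical method for a partial differential equation (PDE) is trusted once one knows that it converges to a solution, and at what cost. Physics-Informed Neural Networks (Raissi et al., 2019) replace the mesh by random collocation points, in the hope that the cost will then depend only mildly on the dimension. For the Navier-Stokes equations, convergence and cost are both only partly understood.

Mishra and Molinaro (2023) bound the error of a PINN by its residual, using the stability of the underlying equation. Biswas et al. (2020) give error estimates for two-dimensional flows. De Ryck, Jagtap and Mishra (2024) treat Navier-Stokes on the torus. They assume a solution of high Sobolev regularity, and their rates deteriorate as $d$ grows. For a class of semilinear elliptic equations, Sirignano et al. (2026) prove that gradient descent converges as the width and the training time tend to infinity.

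Our starting point is Andre-Sloan et al. (2026). They bound the generalization gap of weight-constrained depth-2 Navier-Stokes PINNs, with no explicit dependence on width or dimension. They leave open a comparable finite-sample guarantee for the distance to the solution, and ask for bounds governed by the complexity of that solution. To answer this, one must show that the constrained class contains a network of small risk, and that small risk identifies the flow.

**Navier-Stokes and Blow-Up.** Assuming a smooth solution is a real restriction. A construction of OpenAI, simplified by Lei and Ren (2026), gives a smooth force in three dimensions for which the velocity becomes unbounded in finite time. The example has compact support, so it can be rescaled to fit in a period cell. A theory that covers all smooth data must therefore target the weak solutions of Leray (1934) and Hopf (1951).

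### 1.1 Summary of Results

**Theorem (Informal Statement of Theorems 1 and 2).** *Let the data have bounded Barron norm, and let $v_n$ minimize a weak form of the empirical PINN risk over weight-constrained depth-2 networks. With no assumption on the solution, the expected risk of $v_n$ is at most $C(\log d/n)^{1/90}$, where $C$ is independent of the dimension and the viscosity, and $v_n$ approaches the set of Leray-Hopf solutions. If the flow is unforced and its speed stays bounded, then*

$$\mathbb E\sup_{t\le T}\|v_n(t)-u(t)\|_{L^2}^2\le C\Big(\frac{\log d}{n}\Big)^{\alpha},$$

*with $C$ and $\alpha>0$ independent of $d$.*

The Barron bound is imposed on the data only. This matters, because Theorem 3 shows that the Barron norm of a bounded flow can become exponentially large in $d$.

#### 1.1.1 Organization

Sections 1.2 and 1.3 discuss related work and the origin of our tools. Section 2 contains the definitions and Section 3 the theorems. Section 4 derives the upper bounds from six lemmas, which are proved in Section 5. Section 6 proves the lower bounds, and Section 7 lists what remains open.

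### 1.2 Solving High-Dimensional PDEs via Deep Learning

Deep networks approximate solutions of semilinear heat equations without the curse of dimensionality (Hutzenthaler et al., 2020). De Ryck and Mishra (2022) transfer such results to PINN residuals. These theorems concern local nonlinearities, and so do not cover the pressure.

For depth-2 networks the natural regularity scale is that of Barron (1993). E and Wojtowytsch (2020) ask when solutions inherit it from the data, and their treatment of a viscous Hamilton-Jacobi equation uses three hidden layers. Marwah et al. (2022) approximate solutions of nonlinear variational equations by depth-2 networks, with bounds that grow at least like $d^{\log(1/\epsilon)}$. We know of no published result that gives depth-2 networks of dimension-independent polynomial size for Navier-Stokes flows with large data.

### 1.3 Motivations for Testing the Residual against Neurons

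Suppose that a flow is confined to a ball of radius $K$ in the $\ell^1$ norm of its Fourier coefficients. The reaction force of this constraint removes energy at a rate equal to $K$ times its largest Fourier coefficient. Only a bounded amount of energy is available. After integration in time, the reaction therefore has correlation $O(1/K)$ with every single neuron. The argument involves neither the dimension, nor the viscosity, nor the regularity of the flow, and it is the basis of Theorem 1.

Several ingredients have precedents:

- Adversarial weak residuals appear in Zang et al. (2020). De Ryck, Mishra and Molinaro (2024) combine them with entropy inequalities for scalar conservation laws.
- Time stepping with soft thresholding of Fourier coefficients is due to Schaeffer et al. (2013). Convexly constrained evolutions are classical (Lions, 1969).
- Our stability estimate is the weak-strong argument of Leray (1934) and Serrin (1963).
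- Theorem 2 uses local existence in Fourier $\ell^1$ spaces (Giga et al., 2005) and analytic continuation by conformal mapping (see Trefethen, 2020).

## 2 Mathematical Setup

Let $d\ge2$, and give $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ its uniform probability measure. For $0<\nu\le1$, consider on $[0,T]$

$$\partial_tu+u\cdot\nabla u+\nabla p=\nu\Delta u+f,\qquad \nabla\cdot u=0,\qquad u(0)=u_0. \tag{1}$$

We write $|\cdot|$ for Euclidean and Hilbert-Schmidt norms. The norm and inner product of $L^2(\mathbb T^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Put

$$\|v\|_{\mathcal A}=\sum_k|\hat v(k)|,\qquad \|v\|_{\mathcal B}=\sum_k(1+|k|)^2|\hat v(k)|,\qquad \|v\|_X=\|v\|_\infty+\|\nabla v\|_\infty ,$$

where $X=C^1(\mathbb T^d)$. Note that $\|v\|_X\le\|v\|_{\mathcal B}$. The Leray projector is $\mathbb P$, and $\Pi_K$ is the projection onto frequencies $|k|\le K$. Both are contractions on $L^2$, $\mathcal A$ and $\mathcal B$.

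**Definition 1 (Data).** The data have size at most $B_0\ge1$ if $u_0$ is real and divergence-free with $\|u_0\|_{\mathcal B}\le B_0$, and

$$f=\sum_jf_j\cos(k_j\cdot x+\omega_jt+\beta_j),\qquad k_j\in\mathbb Z^d,\qquad \sum_j(1+|\omega_j|)|f_j|\le B_0 .$$

The sum may be infinite. All smooth data have finite size.

**Definition 2 (Neural Networks).** The class $\mathcal F_N$ consists of the networks, of any width,

$$v(x,t)=\sum_ja_j\cos(k_j\cdot x+\pi l_jt/T+\beta_j),$$

where $a_j\in\mathbb R^d$, $k_j\in\mathbb Z^d$, $l_j\in\mathbb Z$ and

$$a_j\cdot k_j=0,\qquad |k_j|,|l_j|\le N,\qquad \sum_j|a_j|\le N .$$

Both layers are free, and every such network is periodic and divergence-free. The class $\mathcal Q_N$ of pressure networks is defined in the same way, with scalar $a_j$ and no orthogonality condition.

### 2.1 PINN Risks for Navier-Stokes

The residual of a divergence-free field is $r_v=\partial_tv+v\cdot\nabla v-\nu\Delta v-f$. The collocation points $(x_i,t_i)$, $i\le n$, are independent and uniform on $\mathbb T^d\times[0,T]$.

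**Definition 3 (Weak Risk).** A *test neuron* is a field $\varphi(x)=(1+|k|)^{-2}a\cos(k\cdot x+\beta)$ with $k\in\mathbb Z^d$, $|a|\le1$ and $a\cdot k=0$. Let $\Phi_N$ be the set of test neurons with $|k|\le N$. With $I$ ranging over subintervals of $[0,T]$, define

$$R_N(v)=\sup_I\sup_{\varphi\in\Phi_N\cup\{v\}}\int_I\langle r_v,\varphi\rangle\,dt+\|v(0)-u_0\|^2,$$

$$\hat R_N(v)=\sup_I\sup_{\varphi\in\Phi_N\cup\{v\}}\frac Tn\sum_{t_i\in I}(r_v\cdot\varphi)(x_i,t_i)+\frac1n\sum_i|v(x_i,0)-u_0(x_i)|^2 .$$

The neuron tests are two-sided, since $\Phi_N=-\Phi_N$. The test against $v$ is one-sided. For a test neuron put

$$G_\varphi(t,w)=\langle w,w\cdot\nabla\varphi\rangle+\nu\langle w,\Delta\varphi\rangle+\langle f(t),\varphi\rangle .$$

Integration by parts gives

$$\int_s^{s'}\langle r_v,\varphi\rangle\,dt=\langle v(s')-v(s),\varphi\rangle-\int_s^{s'}G_\varphi(t,v(t))\,dt, \tag{2}$$

$$\int_s^{s'}\langle r_v,v\rangle\,dt=\tfrac12\|v(s')\|^2-\tfrac12\|v(s)\|^2+\int_s^{s'}\big(\nu\|\nabla v\|^2-\langle f,v\rangle\big)dt. \tag{3}$$

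**Definition 4 (Leray-Hopf Solutions).** The set $\mathrm{LH}$ consists of the weakly continuous divergence-free $u\in L^\infty_tL^2_x\cap L^2_tH^1_x$ with $u(0)=u_0$ that satisfy two conditions. The right side of (2) vanishes for all test neurons and all $s<s'$. The right side of (3) is nonpositive for $s=0$ and almost every $s$, and all $s'>s$.

**Definition 5 (Least-Squares Risk).** The usual PINN risk is

$$L(v,q)=\|v(0)-u_0\|^2+\int_0^T\|r_v+\nabla q\|^2dt ,$$

and $\hat L$ is its empirical version. Let $L(v)$ be its minimum over all pressures, which is obtained by replacing $r_v+\nabla q$ with $\mathbb Pr_v$. The *complexity* of a real divergence-free $b\in C^1([0,T];\mathcal B)$ is

$$\mathcal C(b)=1+\|b(0)\|_{\mathcal B}+\int_0^T\|\partial_tb\|_{\mathcal B}\,dt .$$

## 3 Main Results on the Error for Navier-Stokes

For $n\ge\log 2d$, set

$$N=\big\lceil(n/\log 2d)^{1/15}\big\rceil,\qquad \epsilon_n=\Big(\frac{\log 2d}{n}\Big)^{1/90}.$$

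Let $v_n$ be any measurable choice of a minimizer of $\hat R_N$ over the compact set $\mathcal F_N$.

**Theorem 1 (Guarantees for All Data).** *Let the data have size at most $B_0$. The following hold with $C$ depending only on $B_0$ and $T$.*

*(i) $\mathbb E\,R_N(v_n)\le C\epsilon_n$.*

*(ii) For fixed $d$, $\nu$ and data, the distance from $v_n$ to $\mathrm{LH}$ in $L^2(\mathbb T^d\times[0,T])$ tends to zero in probability.*

*(iii) For every $u\in\mathrm{LH}$ and every real divergence-free $b\in C^1([0,T];\mathcal B)$ with $|\nabla b|\le M$,*

$$\mathbb E\sup_{t\le T}\|v_n(t)-u(t)\|^2\le Ce^{2MT}\big(L(b)+\epsilon_n\,\mathcal C(b)\big).$$

*(iv) Suppose that $u_0$ and $f$ are given as cosine networks with $m_0$ neurons. Then $d\cdot\mathrm{poly}(N,m_0)$ elementary real operations suffice to compute a network in $\mathcal F_N$ that has at most $CN^4$ neurons, has expected empirical risk at most $C\epsilon_n$, and satisfies (i)–(iii). The degree of the polynomial is absolute.*

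By (iii) and (iv), any depth-2 network of this type with small least-squares risk and bounded gradient can be matched, at a cost polynomial in its complexity. If $u$ itself has finite complexity, the choice $b=u$ bounds the error in terms of that complexity. The next theorem needs no complexity assumption on $u$.

**Theorem 2 (Dimension-Independent Rates for Bounded Flows).** *Let $f=0$ and $\|u_0\|_{\mathcal B}\le B_0$. Suppose that (1) has a solution $u\in C([0,T];X)$ with $|u|\le U$. There are $C,\alpha>0$, depending only on $B_0,T,\nu,U$, such that*

$$\mathbb E\sup_{t\le T}\|v_n(t)-u(t)\|^2\le C\Big(\frac{\log 2d}{n}\Big)^{\alpha}.$$

*The same bound holds for the network of Theorem 1(iv), and for the velocity of any minimizer of $\hat L$ over $\mathcal F_N\times\mathcal Q_N$.*

Accuracy $\epsilon$ is thus reached with $\mathrm{poly}(1/\epsilon)$ neurons, at a cost linear in $d$. No smallness is assumed. For example, if each component of $u_0$ depends only on earlier coordinates, the pressure vanishes and the maximum principle allows $U=B_0$.

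The lower bounds allow arbitrary activations and real weights. Let $w(x)=\sum_ja_j\sigma(\xi_j\cdot x+\beta_j)$ on $[0,2\pi]^d$, where $\sigma$ is 1-Lipschitz. Its *path norm* is $\|w\|_{\rm path}=\sum_j|a_j|\|\xi_j\|_1$.

**Theorem 3 (Lower Bounds).** *Let $f=0$ and $T=1$.*

*(i) Let $\nu=1$ and $\alpha>0$. There are $B_0,c>0$ with the following property. For infinitely many $d$ there are a solution with $\|u_0\|_{\mathcal B}\le B_0$ and $\sup_t\|u(t)\|_X\le1$, and a number $W\ge e^{cd}$, such that*

$$\|w-u(1)\|\ge W^{-\alpha}\quad\text{whenever }\|w\|_{\rm path}\le W .$$

*(ii) There is an absolute $c>0$ such that, for small $\nu$ and $d=\lfloor\nu^{-1/2}\rfloor+2$, some solution with $\|u_0\|_{\mathcal B}\le8$ and $|u|\le2$ satisfies*

$$\|w-u(1)\|\ge c\nu\quad\text{whenever }\|w\|_{\rm path}\le e^{c/\sqrt\nu}.$$

**Remark 1.** At a fixed time, a network in $\mathcal F_N$ has path norm at most $N^3$. So the exponent in Theorem 2 cannot be independent of $B_0$, and its constants cannot be independent of $\nu$. By the stability estimate (5) below, part (i) also shows that Theorem 1(i) is false for the least-squares risk, with any universal exponent.

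**Remark 2.** The test against $v$ cannot be dropped. Buckmaster and Vicol (2019) construct nonzero weak solutions in $C_tL^2_x(\mathbb T^3)$ with zero data. By (2), networks that converge to such a solution pass all neuron tests in the limit.

## 4 Error Bounds for Solving the Navier-Stokes PDE (Theorems 1 and 2)

### 4.1 An Outline of the Proof Technique

Lemma 1 compares empirical and population risks, and Lemma 2 supplies a network of small risk. Lemmas 3 and 4 convert small risk into closeness to a solution. In these four lemmas, $C$ depends only on $B_0$ and $T$.

**Lemma 1.** *For all $N,n\ge1$,*

$$\mathbb E\sup_{\mathcal F_N}|\hat R_N-R_N|\le CN^5\sqrt{\frac{\log 2d}{n}}.$$

*If $f=0$, then also $\mathbb E\sup_{\mathcal F_N\times\mathcal Q_N}|\hat L-L|\le CN^7\sqrt{(\log 2d)/n}$.*

**Lemma 2.** *Some $v\in\mathcal F_N$ with at most $CN^4$ neurons satisfies $R_N(v)\le CN^{-1/6}$. It can be computed at the cost stated in Theorem 1(iv).*

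**Lemma 3.** *Fix $d$, $\nu$ and the data. If $v_j\in\mathcal F_{N_j}$, $N_j\to\infty$ and $R_{N_j}(v_j)\to0$, then a subsequence converges in $L^2(\mathbb T^d\times[0,T])$ to an element of $\mathrm{LH}$.*

**Lemma 4.** *For $v\in\mathcal F_N$, and $u,b,M$ as in Theorem 1(iii),*

$$\sup_t\|v(t)-u(t)\|^2\le Ce^{2MT}\Big(L(b)+\big(R_N(v)+N^{-1}\big)\mathcal C(b)\Big).$$

For Theorem 2 we must construct a good comparison field $b$. The Barron norm of $u$ is controlled only for a short time, but during that time it is also controlled at complex times. The real-time flow is holomorphic in its data in the $X$ norm, so it carries this time analyticity up to $T$. Analytic continuation then approximates $u(t)$ by combinations of early states, with polynomially large coefficients.

The next two lemmas assume the hypotheses of Theorem 2. Their constants $C,\delta,\kappa$ depend only on $B_0,T,\nu,U$.

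**Lemma 5.** *We have $\sup_t\|u(t)\|_X\le C$. There is $\delta>0$ such that, for $s,t\ge0$ with $s+t\le T$, the time-$t$ solution map $S_t$ is defined on the complex divergence-free fields $a$ with $\|a-u(s)\|_X<\delta$. It is holomorphic into $X$, and $\|S_ta-u(s+t)\|_X\le1$.*

**Lemma 6.** *For $\eta\in(0,1]$ there are networks $b,q$, lying in $\mathcal F_N\times\mathcal Q_N$ whenever $N\ge C\eta^{-\kappa}$, with*

$$L(b,q)\le C\eta^2,\qquad|\nabla b|\le C,\qquad\mathcal C(b)\le C\eta^{-\kappa}.$$

### 4.2 Proof of Theorem 1

For our choice of $N$, both bounds in Lemma 1 are at most $CN^{-1/2}$, and $N^{-1/6}\le\epsilon_n$. Since

$$R_N(v_n)\le\min_{\mathcal F_N}R_N+2\sup_{\mathcal F_N}|\hat R_N-R_N|, \tag{4}$$

Lemma 2 gives (i).

Lemma 3 implies, by contradiction, that for each $\eta>0$ every $v\in\mathcal F_N$ with $N$ large and $R_N(v)$ small lies within $\eta$ of $\mathrm{LH}$. Markov's inequality then gives (ii). Taking expectations in Lemma 4 gives (iii).

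These arguments use only the risk bound, so they also apply to the network of Lemma 2. Its empirical risk is controlled by Lemma 1. This proves (iv). ∎

### 4.3 Proof of Theorem 2

Apply Theorem 1(iii) to the field $b$ of Lemma 6, with $\eta=\epsilon_n^{1/(\kappa+2)}$. The error is at most $C(\eta^2+\epsilon_n\eta^{-\kappa})\le C\eta^2$. This proves the claim for $v_n$ and for the computed network, with $\alpha=1/(45(\kappa+2))$.

For the least-squares minimizer we may assume that $\epsilon_n$ is small, since otherwise $N$ and the error are bounded. Then $N\ge\epsilon_n^{-6}\ge C\eta^{-\kappa}$. Lemmas 1 and 6 and the analogue of (4) show that the minimizer has expected risk at most $C\eta^2$.

For any $v\in\mathcal F_N$, the difference $e=v-u$ satisfies

$$\tfrac12\tfrac{d}{dt}\|e\|^2\le\|\nabla u\|_\infty\|e\|^2+\|\mathbb Pr_v\|\|e\| .$$

Lemma 5 and Grönwall's inequality give

$$\sup_t\|v(t)-u(t)\|^2\le C\,L(v)\le C\,L(v,q), \tag{5}$$

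which completes the proof. ∎

## 5 Lemmas Towards the Error Bounds for the Navier-Stokes PDE

### 5.1 Proof of Lemma 1

Let $\hat{\mathbb E}$ denote the sample average. For finite $\Xi\subset\mathbb Z^d\times\mathbb R$, put

$$Z(\Xi)=\max_{(k,\omega)\in\Xi}\sup_I\big|(\hat{\mathbb E}-\mathbb E)[\mathbf 1_I(t)e^{i(k\cdot x+\omega t)}]\big| .$$

Symmetrize, condition on the sample, and order the points by time. A Rademacher sum over $I$ is then a difference of two partial sums. Lévy's maximal inequality, Hoeffding's inequality and a union bound give

$$\mathbb EZ(\Xi)\le C\sqrt{\log(2|\Xi|)/n}.$$

Take $\Xi=\{(k,\pi l/T):|k|,|l|\le4N\}$, with $k$ and $l$ integer. Integer vectors satisfy $\|k\|_1\le|k|^2$, so there are at most $(2d+1)^{16N^2}$ choices of $k$. Hence $\mathbb EZ\le CN\sqrt{(\log 2d)/n}$ for $\Xi$ and for each of its translates.

For $v\in\mathcal F_N$ and $\varphi\in\Phi_N\cup\{v\}$, the function $(r_v+f)\cdot\varphi$ is an exponential sum over $\Xi$. Its coefficients have total modulus at most $CN^4$, so its sampling error is at most $CN^4Z(\Xi)$. The sampling error of $f\cdot\varphi$ is at most

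$$N\sum_j|f_j|\max_\pm Z\big(\Xi\pm(k_j,\omega_j)\big).$$

The initial term is handled in the same way, after expanding $u_0$ in its Fourier series. It contributes $CN^3\sqrt{(\log 2d)/n}$ in expectation. Adding these bounds proves the first claim.

If $f=0$, then $|r_v+\nabla q|^2$ is an exponential sum over $\Xi$ with total modulus at most $CN^6$. This proves the second claim. ∎

### 5.2 Proof of Lemma 2

Let $K=\lfloor(N/5)^{1/6}\rfloor$. If $K<B_0$, then $N$ is bounded and $v=0$ suffices. Assume $K\ge B_0$.

**The scheme.** Let $\mathcal K$ be the convex set of real divergence-free fields with frequencies $|k|\le K$ and $\|v\|_{\mathcal A}\le K$. Let $\Theta$ delete all Fourier coefficients of modulus less than $K^{-10}$. Put $h=T/K^5$ and $v^0=\Theta\Pi_Ku_0\in\mathcal K$. For $j<K^5$ define

$$F^j=\Pi_K\mathbb P\big(\nu\Delta v^j-v^j\cdot\nabla v^j+f(jh)\big),\qquad w^j=v^j+hF^j,\qquad v^{j+1}=\Theta z^j,$$

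where $z^j$ is the $L^2$ projection of $w^j$ onto $\mathcal K$. This projection is a soft thresholding,

$$\hat z^j(k)=\big(1-\theta_j/|\hat w^j(k)|\big)_+\hat w^j(k),$$

where $\theta_j\ge0$, and $\|z^j\|_{\mathcal A}=K$ if $\theta_j>0$. On the support of $\hat z^j$ we have $|\hat w^j|=|\hat z^j|+\theta_j$. Therefore

$$\|w^j\|^2\ge\|z^j\|^2+2K\theta_j\ge\|v^{j+1}\|^2+2K\theta_j .$$

**The energy budget.** Since $\|v^j\|_\infty\le K$, we have $\|F^j\|\le2K^2\|v^j\|+B_0$. Also $\langle F^j,v^j\rangle=-\nu\|\nabla v^j\|^2+\langle f(jh),v^j\rangle$. Expanding $\|w^j\|^2$ gives

$$\|v^{j+1}\|^2+2h\nu\|\nabla v^j\|^2+2K\theta_j\le\|v^j\|^2+2h\langle f(jh),v^j\rangle+\frac{Ch}{K}\big(1+\|v^j\|^2\big). \tag{6}$$

The discrete Grönwall inequality gives $\|v^j\|\le C$. Summing (6) then gives $\sum_j\theta_j\le C/K$.

Each Fourier coefficient of $v^{j+1}-v^j-hF^j$ has modulus at most $\theta_j+K^{-10}$. For $\varphi\in\Phi_K$ we have $\langle F^j,\varphi\rangle=G_\varphi(jh,v^j)$. Hence

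$$\sum_j\big|\langle v^{j+1}-v^j,\varphi\rangle-hG_\varphi(jh,v^j)\big|\le C/K. \tag{7}$$

**Conversion into a network.** For $z\in\mathcal K$ we have $\|z-\Theta z\|^2\le K^{-10}\|z\|_{\mathcal A}\le K^{-9}$. The projection is nonexpansive and fixes $v^j$, so $\|z^j-v^j\|\le h\|F^j\|$. Thus

$$\|v^{j+1}-v^j\|\le CK^{-3},\qquad\|v^0-u_0\|\le CK^{-2}.$$

The piecewise linear interpolant of the $v^j$ is $CK^2$-Lipschitz into $L^2$. Extend it to an even $2T$-periodic function. Convolve it in time with a Jackson kernel of degree at most $K^5$. This kernel is a nonnegative trigonometric polynomial with mass one and first absolute moment at most $CK^{-5}$. The result $v$ takes values in $\mathcal K$, and

$$\|v(t)-v^j\|\le CK^{-3}\quad\text{for }|t-jh|\le h. \tag{8}$$

It has at most $2K^5+1$ temporal Fourier coefficients, each of $\mathcal A$ norm at most $K$. Separating real and imaginary parts writes $v$ as a network with $\sum|a_j|\le\sqrt2(2K^5+1)K\le N$. So $v\in\mathcal F_N$.

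Each $v^j$ has at most $K^{11}$ frequencies, so the width is at most $CK^{21}\le CN^4$. A step of the scheme consists of one product of sparse Fourier sums, followed by sorting to merge equal frequencies and to find $\theta_j$. The time convolution is explicit. This gives the stated cost.

**The risk.** Test neurons satisfy $|\varphi|,|\nabla\varphi|,|\Delta\varphi|\le1$. Thus $G_\varphi$ is uniformly Lipschitz on bounded subsets of $[0,T]\times L^2$. For $\varphi\in\Phi_K$, (7) and (8) therefore bound (2) by $C/K$.

For a test neuron with $|k|>K$, the terms of (2) that are linear in $v$ vanish, and $|\varphi|,|\nabla\varphi|\le1/K$. Again (2) is at most $C/K$.

By (8), replacing $v$ with the iterates $v^j$ changes the right side of (3) by at most $CK^2K^{-3}$. So (6) bounds (3) by $C/K$. Altogether $R_N(v)\le C/K$. ∎

### 5.3 Proof of Lemma 3

For every $v\in\mathcal F_N$, identity (3) and Grönwall's inequality give

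$$\sup_t\|v(t)\|^2+\nu\int_0^T\|\nabla v\|^2dt\le C\big(1+R_N(v)\big). \tag{9}$$

Fix a test neuron $\varphi$. By (2) and (9), for large $j$ the function $\langle v_j(t),\varphi\rangle$ is uniformly within $R_{N_j}(v_j)$ of a bounded $C$-Lipschitz function. The Arzelà-Ascoli theorem and a diagonal argument give a subsequence along which every Fourier coefficient converges uniformly in time.

The limit $u$ is weakly continuous and divergence-free, belongs to $L^\infty_tL^2_x\cap L^2_tH^1_x$, and satisfies $u(0)=u_0$. By (9),

$$\int_0^T\|(1-\Pi_K)v_j\|^2dt\le\frac{C}{\nu K^2}.$$

Hence $v_j\to u$ strongly in space-time $L^2$, and we can pass to the limit in (2).

Along a further subsequence, $v_j(s)\to u(s)$ in $L^2$ for $s=0$ and for almost every $s$. For such $s$, weak lower semicontinuity in (3) gives the energy inequality. ∎

### 5.4 Proof of Lemma 4

Put $\rho=R_N(v)+N^{-1}$. For a test neuron with $|k|>N$, the terms of (2) that are linear in $v$ vanish, and (9) bounds the rest by $C\rho$. So $|\int_I\langle r_v,\varphi\rangle\,dt|\le C\rho$ for all test neurons. Expanding in Fourier series gives

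$$\Big|\int_I\langle r_v,g\rangle\,dt\Big|\le C\rho\|g\|_{\mathcal B}$$

for every real divergence-free $g\in\mathcal B$. Write $b(t)=b(0)+\int_0^t\partial_tb$ and apply Fubini's theorem. Together with the test against $v$, this yields

$$\int_0^s\langle r_v,v-b\rangle\,dt\le C\rho\,\mathcal C(b).$$

The difference $e=v-b$ solves $\partial_te+v\cdot\nabla e+e\cdot\nabla b-\nu\Delta e=r_v-r_b$. Testing against $e$ gives

$$\tfrac12\|e(s)\|^2\le\tfrac12\|e(0)\|^2+\int_0^s\big(M\|e\|^2+\|\mathbb Pr_b\|\|e\|\big)dt+C\rho\,\mathcal C(b). \tag{10}$$

Inequality (10) also holds for $e=u-b$, without its last term. To see this, add the energy inequality of $u$ to identity (3) for $b$, and subtract the weak formulation for $u$ tested against $b$. This test is legitimate because $b\in C^1_tC^2_x$.

Apply Grönwall's inequality to both differences, and then the triangle inequality. ∎

### 5.5 Proof of Lemma 5

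**Heat and pressure estimates.** Let $\chi_s$ be the heat kernel of the circle, and let $Y$ have independent coordinates with density $\chi_s$. Then

$$\partial_je^{s\Delta}g(x)=\mathbb E\big[g(x-Y)\,(\chi_s'/\chi_s)(Y_j)\big].$$

The factors $(\chi_s'/\chi_s)(Y_j)$ are independent and centered, with variance $\iota(s)^2=\int(\chi_s')^2/\chi_s$. For scalar, vector or matrix valued $g$, Bessel's inequality gives

$$\|\nabla e^{s\Delta}g\|_\infty\le\iota(s)\|g\|_\infty .$$

Since $\chi_s$ is a periodized Gaussian, Cauchy-Schwarz gives $\iota(s)^2\le1/(2s)$. For $s\ge1$, its Fourier series gives $\chi_s\ge1/5$ and $|\chi_s'|\le Ce^{-s}$. Thus $\iota(s)\le Cs^{-1/2}e^{-s/2}$.

Let $\Gamma=\nabla(-\Delta)^{-1}=\int_0^\infty\nabla e^{s\Delta}ds$. With absolute constants,

$$\|\Gamma g\|_\infty\le C\|g\|_\infty,\qquad\|\nabla e^{s\Delta}\Gamma g\|_\infty\le\|g\|_\infty\int_s^\infty\iota(s'/2)^2ds'\le Cs^{-1/4}\|g\|_\infty . \tag{11}$$

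For divergence-free fields put

$$\mathcal N(v,w)=\mathbb P(v\cdot\nabla w)=v\cdot\nabla w+\Gamma\operatorname{tr}(\nabla v\nabla w).$$

The estimates above give

$$\|\mathcal N(v,w)\|_\infty\le C\|v\|_X\|w\|_X,\qquad\|e^{\nu s\Delta}\mathcal N(v,w)\|_X\le C(1+s^{-1/2})\|v\|_X\|w\|_X. \tag{12}$$

**The gradient bound.** Let $A=\max_t\|\nabla u(t)\|_\infty$ be attained at time $t$. We may assume $A\ge1$. Put $h=A^{-3/2}$, and apply Duhamel's formula from time $\max(t-h,0)$. By (11),

$$A\le B_0+CUh^{-1/2}+CUAh^{1/2}+CA^2h^{3/4}\le CA^{7/8}.$$

Hence $A\le C$.

**Holomorphy.** Write $\bar u(t)=u(s+t)$ and $S_ta=\bar u(t)+w(t)$. We must solve

$$w(t)=e^{\nu t\Delta}(a-u(s))-\int_0^te^{\nu(t-t')\Delta}\big(\mathcal N(\bar u,w)+\mathcal N(w,\bar u)+\mathcal N(w,w)\big)dt'.$$

Use the norm $\sup_te^{-\gamma t}\|w(t)\|_X$, and work in its ball of radius $e^{-\gamma T}$. On this ball $\|w(t)\|_X\le1$. By (12), the integral term has Lipschitz constant at most $C\int_0^\infty(1+t^{-1/2})e^{-\gamma t}dt$. Choose $\gamma$ so that this is at most $1/2$, and put $\delta=e^{-\gamma T}/2$.

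The map is then a contraction of the ball. Its iterates are continuous polynomials in $a$ and converge uniformly, so the limit is holomorphic. The same estimate gives uniqueness of solutions in $C_tX$. ∎

### 5.6 Proof of Lemma 6

**Short complex times.** Let $\Sigma=\{|z|\le\tau,\ |\arg z|\le\pi/3\}$. Convolution gives

$$\sum_k(1+|k|)\big|\widehat{\mathcal N(v,w)}(k)\big|\le\|v\|_{\mathcal B}\|w\|_{\mathcal B}.$$

For $z\in\Sigma$, the operator $e^{\nu z\Delta}$ is a contraction on $\mathcal B$, and

$$\|e^{\nu z\Delta}\mathcal N(v,w)\|_{\mathcal B}\le C(1+|z|^{-1/2})\|v\|_{\mathcal B}\|w\|_{\mathcal B}.$$

For small $\tau\le T$, Duhamel's formula along rays therefore defines a contraction. It extends $u$ to a continuous map $\Sigma\to\mathcal B$, holomorphic in the interior, with $\|u(z)\|_{\mathcal B}\le2B_0$.

**Carrying analyticity to time $T$.** Put $t_1=\tau/2$. By Cauchy's estimate there is $r\in(0,\tau/8]$, independent of $d$, such that $\|u(t_1+z)-u(t_1)\|_X<\delta$ for $|z|<2r$.

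For $s\in[t_1,T]$, Lemma 5 shows that $z\mapsto S_{s-t_1}u(t_1+z)$ is bounded and holomorphic in $X$ on that disc. For real $z$ it equals $u(s+z)$, where $u$ is continued slightly beyond $T$ by uniqueness. By the identity theorem these functions agree on overlaps. So $u$ is bounded and holomorphic in $X$ on the $2r$-neighbourhood of $[t_1,T]$.

The identity $\nu\Delta u=\partial_zu+\mathcal N(u,u)$ persists there. Put $\|v\|_Y=\|v\|_X+\|\Delta v\|$. Then $u$ is holomorphic in $Y$, with $\|u\|_Y\le C$, on the $r$-neighbourhood $\Omega$ of $[t_1,T]$.

**Extrapolation.** Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=t_1$, and write $u(\psi(\zeta))=\sum_jc_j\zeta^j$. Choose $\rho_0<1$ so that $\psi$ maps $\{|\zeta|\le\rho_0\}$ into the interior of $\Sigma$. The $c_j$ are divergence-free, and Cauchy's estimates give

$$\|c_j\|_Y\le C,\qquad\|c_j\|_{\mathcal B}\le2B_0\rho_0^{-j}.$$

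On the $r/2$-neighbourhood of $[t_1,T]$ we have $|\psi^{-1}|\le\rho_1<1$. The numbers $\rho_0$ and $\rho_1$ depend only on $\tau,r,T$. Let $m=\lceil\log\eta/\log\rho_1\rceil$ and $g_m=\sum_{j\le m}c_j(\psi^{-1})^j$. On that neighbourhood,

$$\|g_m-u\|_Y\le C\eta,\qquad\|g_m\|_{\mathcal B}\le C\eta^{-\kappa_0},\qquad\kappa_0=\frac{\log\rho_0}{\log\rho_1}.$$

By Cauchy's estimates, the same bounds hold for the first three time derivatives on $[t_1,T+r/4]$.

Let $\chi$ be a smooth cutoff that equals $1$ up to time $t_1$ and $0$ from time $3\tau/4$ onward. Put $g=\chi u+(1-\chi)\operatorname{Re}g_m$. On $(0,T+r/4]$,

$$\|g-u\|_Y+\|\partial_t(g-u)\|\le C\eta,\qquad\|\partial_t^jg(t)\|_{\mathcal B}\le C(t^{-j}+\eta^{-\kappa_0})\quad(j\le3).$$

In particular $\|\mathbb Pr_g\|\le C\eta$ and $|\nabla g|\le C$.

Put $t_0=\eta r/8$ and $b_0(t)=g(t+t_0)$. The equation gives $\|\partial_tu\|\le C$ on $[0,\tau]$, so $\|b_0(0)-u_0\|\le C\eta$. Thus $L(b_0)\le C\eta^2$.

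**Truncation.** Multiply $b_0$ by a smooth cutoff that equals $1$ on $[0,T]$ and is supported in $[-t_0/2,T+t_0/2]$. Extend the product with period $2T$. Its first three derivatives are bounded in $\mathcal B$ by $C\eta^{-\kappa_0-3}$. Its temporal Fourier coefficients $\beta_l$ therefore satisfy

$$\sum_l(1+|l|)^{3/2}\|\beta_l\|_{\mathcal B}\le A:=C\eta^{-\kappa_0-3},$$

where we take $A\ge1$.

Let $b_1$ be the partial sum over $|l|\le K$, and put $b=\Pi_Kb_1$. Then

$$\|b_1-b_0\|_{C^1([0,T];\mathcal B)}\le CAK^{-1/2},\qquad\|b-b_1\|_X\le A/K .$$

Moreover,

$$\mathbb Pr_b=\Pi_K\mathbb Pr_{b_1}+\mathbb P\big(b\cdot\nabla b-\Pi_K(b_1\cdot\nabla b_1)\big),$$

and the last term has $\mathcal A$ norm at most $CA^2/K$. Hence $\|\mathbb Pr_b\|\le C\eta+CA^2K^{-1/2}$ on $[0,T]$.

With $K=\lceil A^4\eta^{-2}\rceil$ we obtain $L(b)\le C\eta^2$, $|\nabla b|\le C$ and $\mathcal C(b)\le CA$. The optimal pressure is $q=(-\Delta)^{-1}\nabla\cdot(b\cdot\nabla b)$. Its frequency indices are at most $2K$, and its coefficients have total modulus at most $CA^2$. So $(b,q)\in\mathcal F_N\times\mathcal Q_N$ for $N\ge CK$, and we may take $\kappa=4\kappa_0+14$. ∎

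## 6 A Study of Explicit Flows (Theorem 3)

Both examples are triangular flows with zero pressure, in the spirit of DiPerna and Majda (1987). The first uses the polynomials of Bohnenblust and Hille (1931), and Fourier positivity as in Montgomery-Smith (2001). The second produces an oscillatory product of the kind studied by Venturi et al. (2022).

All integrals below are averages over cubes of side $2\pi$. Suppose that $\Psi$ has mean zero and norm one, and that $|\int e^{i\xi\cdot x}\bar\Psi|\le\gamma$ for all real $\xi$. Let $\ell(w)$ be the integral of one fixed component of $w$ against $\bar\Psi$.

On an interval of length $\lambda$, a 1-Lipschitz function is a constant plus a cosine series whose coefficients have total modulus at most $C\lambda$. This follows from even reflection, Parseval's identity and Cauchy-Schwarz. Applying it to each neuron gives

$$\|w-u(1)\|\ge|\ell(u(1))|-C\gamma\|w\|_{\rm path}. \tag{13}$$

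### 6.1 Proof of Theorem 3(i)

**A bounded polynomial with a flat spectrum.** Let $D$ be even, and let $H$ be the $K\times K$ Fourier matrix. Its entries are unimodular and its norm is $\sqrt K$. On $\mathbb T^{KD}$, put $E_l=\operatorname{diag}(e^{ix_{l,1}},\dots,e^{ix_{l,K}})$ and

$$G=K^{-(D+1)/2}\,\mathbf 1^\top E_1HE_2H\cdots HE_D\mathbf 1 .$$

Then $|G|\le1$, $\|G\|=K^{-1/2}$ and $\Delta G=-DG$. Since $G$ is linear in $E_l$, maximizing over the phases in $E_l$ gives $\sum_j|\partial_{l,j}G|\le1$. Hence $|\nabla G|\le\sqrt D$.

Integrating $G$ against a plane wave replaces each $E_l$ by a diagonal matrix $C_l$. By Bessel's inequality, $C_l$ has Hilbert-Schmidt norm at most one. The same is then true of each product $C_{2j-1}HC_{2j}$. There remain $D/2-1$ factors $H$ and two vectors $\mathbf 1$, so

$$\Big|\int Ge^{-i\xi\cdot x}\Big|\le K^{-D/4}\quad\text{for all real }\xi. \tag{14}$$

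**A complex flow.** Let $m=2^J$. Use the variables $x^{(1)},\dots,x^{(m)}\in\mathbb T^{KD}$ and $y_0,\dots,y_J$, so that $d=mKD+J+1$.

Let $\delta$ be the absolute constant of Lemma 5 for the zero solution with $\nu=T=1$. Put $\delta_0=\delta/13$ and $\lambda=\delta_0/(m\sqrt D)$. Define a divergence-free field $a$ whose only nonzero components are

$$a_{y_0}=i\lambda\sum_{l\le m}G(x^{(l)}),\qquad a_{y_j}=i\delta_02^{-j}e^{iy_{j-1}}\quad(1\le j\le J).$$

Then $\|a\|_X\le4\delta_0$, and $\|a\|_{\mathcal B}$ is bounded independently of $m$. The components $iV_j$ of $S_ta$ solve the triangular system

$$\partial_tV_j=\Delta V_j+\sum_{l<j}V_l\,(-i\partial_{y_l})V_j .$$

All frequencies that occur have nonnegative coordinates, and their degree in each block $x^{(l)}$ is a multiple of $D$. For a set $S$ of $s$ blocks, put $G_S=\prod_{l\in S}G(x^{(l)})$. Consider the part of $V_j$ that has degree $D$ in the blocks of $S$ and degree zero in the others. A product contributes to it only through a partition of $S$. This part therefore equals

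$$s!\,\lambda^se^{-Dst}G_S\sum_qc_j(s,q;t)e^{iq\cdot y},$$

where

$$\dot c_j(s,q)=-|q|^2c_j(s,q)+\sum_{l<j}\ \sum_{(s',q')+(s'',q'')=(s,q)}q''_l\,c_l(s',q')\,c_j(s'',q''). \tag{15}$$

The nonzero initial values are $c_0(1,0)=1$ and $c_j(0,e_{j-1})=\delta_02^{-j}$. By (15), all the coefficients stay nonnegative.

Put $q^0=0$ and $q^j=2q^{j-1}+e_{j-1}$, so that $|q^j|\le2^j$. We claim that on $[0,1]$

$$c_j(2^j,q^j;t)\ge\gamma_j\,t^{2^{j+1}-2},\qquad\gamma_0=1,\qquad\gamma_j=\frac{\delta_02^{-j}e^{-1}}{(2\cdot4^j)^2}\,\gamma_{j-1}^2 .$$

For the inductive step, start from $c_j(0,e_{j-1};t)\ge\delta_02^{-j}e^{-1}$. Apply (15) twice, each time keeping only the interaction with $c_{j-1}(2^{j-1},q^{j-1})$. In both applications $q''_{j-1}=1$. Each time use

$$\int_0^te^{-\Lambda(t-t')}(t')^\mu dt'\ge\frac{t^{\mu+1}}{\mu+1+\Lambda}\qquad(0\le t\le1),$$

where $\mu+1+\Lambda\le2\cdot4^j$. This proves the claim. Since $\sum j2^{-j}<\infty$, it follows that $\gamma_J\ge e^{-Cm}$ with $C$ absolute.

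Let $\Psi=K^{m/2}G_{\{1,\dots,m\}}e^{iq^J\cdot y}$, and let $\ell$ act on the $y_J$ component. Using $m!\ge(m/e)^m$, we obtain

$$|\ell(S_1a)|\ge(c_DK^{-1/2})^m,$$

where $c_D>0$ depends only on $D$. By (14), we may take $\gamma=K^{(1/2-D/4)m}$ in (13).

**A real flow.** By Lemma 5, the function $F(\zeta)=\ell(S_1(\operatorname{Re}a+\zeta\operatorname{Im}a))$ is holomorphic and bounded by one on $|\zeta|\le2$. In the upper half-disc, the diameter has harmonic measure $1-\frac4\pi\arctan\frac12>\frac13$ as seen from $i$. The two-constants theorem therefore gives a real $\zeta\in[-2,2]$ with $|F(\zeta)|\ge|F(i)|^3$.

Take $u_0=\operatorname{Re}a+\zeta\operatorname{Im}a$. Its Barron norm is bounded independently of $m$, and its solution satisfies $\|u(t)\|_X\le1$.

Choose $D$ with $D/4-3\ge2/\alpha$. Then choose $K\ge2$ with $c_D^3K^{1/2}\ge2$. Put $W=K^{(D/4-3)m}$, which is at least $e^{cd}$. If $\|w\|_{\rm path}\le W$ and $m$ is large, (13) gives

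$$\|w-u(1)\|\ge2^mK^{-2m}-CK^{-5m/2}\ge K^{-2m}\ge W^{-\alpha}.\qquad∎$$

### 6.2 Proof of Theorem 3(ii)

Let $m=\lfloor\nu^{-1/2}\rfloor$, and use the variables $x_1,\dots,x_m,y_0,y_1$. Let $\phi$ solve

$$\partial_t\phi+ie^{-\nu t}\cos(x)\,\phi=\nu\partial_x^2\phi,\qquad\phi(0)=1,$$

on the circle. A solution of (1) is given by the two nonzero components

$$u_{y_0}=\frac{e^{-\nu t}}m\sum_j\cos x_j,\qquad u_{y_1}=\frac1{m^2}\operatorname{Re}\Big(e^{imy_0-\nu m^2t}\prod_j\phi(x_j,t)\Big).$$

It has $\|u_0\|_{\mathcal B}\le8$, and the maximum principle gives $|u|\le2$.

The equation for $\phi$ is an $L^2$ contraction, and $e^{-it\cos x}$ solves it up to an error $O(\nu)$. Thus $\|\phi(1)-e^{-i\cos x}\|\le C\nu$. Let $\Psi=e^{imy_0}\prod_je^{-i\cos x_j}$, and let $\ell$ act on the $y_1$ component. For small $\nu$,

$$|\ell(u(1))|\ge\frac{(1-C\nu)^m}{2e\,m^2}\ge c\nu .$$

The function $\xi\mapsto|\int e^{i(\xi x+\cos x)}|$ is continuous, is everywhere less than one, and vanishes at infinity. Its supremum $\gamma_*$ is therefore less than one. Apply (13) with $\gamma=\gamma_*^m$, and decrease $c$. ∎

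## 7 Conclusion

Weight-constrained depth-2 networks admit finite-sample guarantees for the Navier-Stokes solution itself. With the weak risk, convergence holds for all Barron data and through any singularity. For unforced flows of bounded speed, the rate is algebraic and the dimension enters the sample size only through a logarithm.

The results have several limits. The upper bounds concern periodic domains and cosine activations. We have not optimized the exponents, and the exponent in Theorem 2 deteriorates quickly with $T$ and $1/\nu$. Theorem 1(ii) gives no rate, and it does not select among Leray-Hopf solutions if there are several. The algorithm of Lemma 2 is projected time stepping in exact Fourier arithmetic and does not use the collocation points. We make no claim about gradient descent on $\hat R_N$, or about the cost of evaluating its inner supremum.

Three questions seem natural. Does gradient-based training reach the same guarantees? Do they extend to no-slip boundaries? Does a localized energy test yield suitable weak solutions at dimension-independent cost?
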